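\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\tp}{\tilde{\psi}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\bo}{\hfill$\Box$}

\begin{document}
\title{An elementary proof of Khlopin's transversality condition for overtaking optimality under bounded payoff gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite-horizon control problems with a free right end and with dynamics and running cost smooth in the state. Suppose that a process is overtaking optimal and that the gradients of its payoff with respect to the initial state are locally bounded, uniformly in the horizon. D.~Khlopin showed that the Pontryagin Maximum Principle then holds in normal form, and that the initial co-state is, up to sign, a partial limit of these gradients. We give a short elementary proof, which uses neither a finite-horizon maximum principle nor a theorem on convergence of subdifferentials. The cost of a packet of needle variations is bounded above by an explicit function of finitely many variables, and Fermat's rule is applied to a quadratic perturbation of that function. Continuity or joint measurability in the control is needed only to write the maximum condition in its pointwise form.
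\end{abstract}

\section*{Introduction}

The Pontryagin Maximum Principle (PMP) on an infinite horizon, as proved by Halkin \cite{Halkin}, says nothing about the co-state arc at infinity. For overtaking optimal processes with bounded payoff gradients, Khlopin \cite[Theorem~1]{K17} (see also \cite{K18}) supplied the missing condition: $-\psi(0)$ is a partial limit of these gradients. His proof builds a limit payoff by the Arzel\`a--Ascoli theorem. Since this payoff is only Lipschitz continuous, the proof goes on to use Clarke's nonsmooth maximum principle \cite{Clarke}, a chain rule for limiting subdifferentials, and the Ledyaev--Treiman theorem \cite{LT} on subgradients of limits of functions. The later paper \cite{K19} treats more general problems, and it also rests on the stability of subdifferentials.

Here the theorem is proved without any of these tools. The point is that the error in the first-order description of a packet of needles of widths $\alpha_i\geq0$ is at most $\epsi\sum_i\alpha_i$, uniformly in the horizon and in the initial state. This bound is \emph{linear} in the widths. We can therefore add it to the first-order terms and minimize the resulting explicit function, to which only Fermat's rule has to be applied.

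The ingredients are classical. Our change of variables is the nonlinear variation of constants \cite{Alekseev}, which is used to prove PMP in \cite{AS}. For the reduction to finite-dimensional problems through packets of needles, see \cite{DO}; for needles supported on measurable sets, see \cite{IT} and \cite[Remark~4]{DO}. The quadratic penalty is the usual device from the stability theory of viscosity solutions \cite{CEL} and of subdifferentials. On an infinite horizon, single needles are used in \cite{AV,Belyakov} under other asymptotic assumptions. The closest argument is the finite-dimensional reduction in \cite[Theorem~4.1]{K19}. It concerns weakly overtaking optimality, needs an estimate for subdifferentials of upper limits, and leads to the convex hull of the partial limits.

\section{Preliminaries}

We keep the setting of \cite{K17}. Put $\T\rav\R_{\geq0}$ and $\X\rav\R^m$; elements of $\X^*$ are written as rows. The problem is
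\begin{equation}\label{prob}
 l(x(0))+\int_0^\infty f_0(t,x,u)\,dt\to\min,\qquad
 \dot x=f(t,x,u),\quad u\in U,\quad x(0)\in\CC,
\end{equation}
where $U$ is a subset of a finite-dimensional space and controls are taken from $\UU\rav L^\infty_{loc}(\T,U)$ (we use Borel representatives). The standing hypotheses are:
\begin{itemize}
\item $\CC\subset\X$ is closed, and $l:\X\to\R$ is locally Lipschitz continuous;
\item for each $u\in\UU$, the maps $(t,x)\mapsto f(t,x,u(t))$ and $(t,x)\mapsto f_0(t,x,u(t))$, as well as their $x$-derivatives, are Borel in $t$, locally Lipschitz continuous in $x$, and of sublinear growth in $x$, with coefficients locally summable in $t$.
\end{itemize}
Let $y(b,\theta,u;\cdot)$ be the trajectory generated by $u$ that passes through $b$ at time $\theta$, and let
\[
 J(b,\theta;u,T)\rav\int_\theta^T f_0\big(t,y(b,\theta,u;t),u(t)\big)\,dt .
\]

\begin{definition}
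A process $(\tx,\tu)$, where $\tu\in\UU$, $\tx=y(x_*,0,\tu;\cdot)$ and $x_*\in\CC$, is overtaking optimal if
\[
 \liminf_{T\to\infty}\big[l(b)+J(b,0;u,T)-l(x_*)-J(x_*,0;\tu,T)\big]\geq0
 \qquad\forall b\in\CC,\ u\in\UU.
\]
\end{definition}
Fix such a process, so that $x_*=\tx(0)$, and write
\[
 \ty(\xi;t)\rav y(\xi,0,\tu;t),\qquad \tJ(\xi;t)\rav J(\xi,0;\tu,t).
\]
A subscript $x$ denotes the derivative with respect to the state argument.

As in \cite{RW}, $\partial l$ is the limiting subdifferential of $l$ and $N^\CC$ is the limiting normal cone to $\CC$. We need only their basic properties \cite[6.6, 8.7, 8.8, 8.15, 9.13]{RW}: both maps have closed graphs, $\partial l$ is locally bounded, and \emph{Fermat's rule} holds. The rule says that if $h\in C^1(\X)$ and $b$ is a local minimizer of $l+h$ on $\CC$, then $-h'(b)\in\partial l(b)+N^\CC(b)$.

\section{The Pontryagin Maximum Principle and conditions at infinity}\label{sec:pmp}

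With $H(x,\psi,u,\lambda,t)\rav\psi f(t,x,u)-\lambda f_0(t,x,u)$, the relations of PMP along $(\tx,\tu)$ are
\begin{subequations}\label{pmp}
\begin{gather}
 -\dot\psi(t)=H_x\big(\tx(t),\psi(t),\tu(t),\lambda,t\big)\quad\text{a.e.},\label{adj}\\
 H\big(\tx(t),\psi(t),v(t),\lambda,t\big)\leq H\big(\tx(t),\psi(t),\tu(t),\lambda,t\big)
 \quad\text{a.e., for each }v\in\UU.\label{max}
\end{gather}
\end{subequations}
The maximum condition is usually written, as it is in \cite{K17}, in the pointwise form
\begin{equation}\label{sup}
 \sup_{u\in U}H\big(\tx(t),\psi(t),u,\lambda,t\big)=H\big(\tx(t),\psi(t),\tu(t),\lambda,t\big)\quad\text{a.e.}
\end{equation}
The two forms are equivalent under either of the customary conventions:
\begin{itemize}
\item[(M)] $f,f_0$ are continuous in $u$; or $U$ is a Borel set and $f,f_0$ are Lebesgue$\,\otimes\,$Borel measurable in $(t,u)$ for each $x$.
\end{itemize}
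In the first case, apply \eqref{max} to constants from a countable dense subset of $U$. In the second, use the von Neumann--Aumann theorem \cite[III.22, III.23]{CV}: a Lebesgue$\,\otimes\,$Borel set of pairs $(t,u)$ has a measurable projection to the $t$-axis and a measurable selection over it. If \eqref{sup} fails, this gives a measurable function violating the inequality in \eqref{max} on a set of positive measure. Restrict it to a subset of positive measure where it is bounded, and extend it by $\tu$.

No such convention is spelled out in \cite{K17}, but \eqref{sup} requires one even on a finite horizon.\footnote{Let $U\subset[0,1]$ be a Vitali set, $f=0$, $l=0$, and let $f_0=-1$ if $u=t$ and $f_0=0$ otherwise. For each control, $\{t: u(t)=t\}$ is a measurable subset of $U$, hence null. So every process is optimal, while \eqref{sup} with $\lambda=1$ fails at almost every point of the non-null set $U$.} We use (M) for nothing else.

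\begin{definition}
A nontrivial solution $(\tp,\tilde\lambda)$ of \eqref{adj} is an exact limiting solution if there are $\xi_k\to x_*$, $t_k\to\infty$ and positive $\lambda_k\to\tilde\lambda$ with
\begin{equation}\label{exact}
 -\lambda_k\tJ_x(\xi_k;t_k)\to\tp(0),\qquad \tJ(\xi_k;t_k)-\tJ(x_*;t_k)\to0 .
\end{equation}
\end{definition}
The minus sign is missing from the displayed definition in \cite{K17}, but it is present in the statement and the proof of Theorem~1 there.

The matrix $A(\xi;t)\rav\ty_x(\xi;t)$ solves $\dot A=f_x(t,\ty(\xi;t),\tu(t))A$ and is the identity at $t=0$, so it is invertible. Both $A$ and
\[
 \tJ_x(\xi;T)=\int_0^T (f_0)_x\big(t,\ty(\xi;t),\tu(t)\big)A(\xi;t)\,dt
\]
are jointly continuous. Differentiating $\psi A$, we see that every solution of \eqref{adj} with $\lambda=1$ obeys the Cauchy formula
\begin{equation}\label{cauchy}
 \psi(t)A(x_*;t)=\psi(0)+\tJ_x(x_*;t)\qquad\forall t\in\T.
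\end{equation}

Two more conditions will appear. One is the formula of Aseev and Kryazhimskii \cite{AK},
\begin{equation}\label{AK}
 -\psi(0)=\lim_{T\to\infty}\tJ_x(x_*;T)=\int_0^\infty (f_0)_x\big(t,\tx(t),\tu(t)\big)A(x_*;t)\,dt,\qquad\lambda=1.
\end{equation}
The other is due to Belyakov \cite{Belyakov}: with $\psi_T(t)\rav-J_x(\tx(t),t;\tu,T)$, for all $u\in U$ and almost all $t$,
\begin{equation}\label{Bel}
 \liminf_{T\to\infty}\big[H\big(\tx(t),\psi_T(t),\tu(t),1,t\big)-H\big(\tx(t),\psi_T(t),u,1,t\big)\big]\geq0 .
\end{equation}

\section{The main result}

The following are Theorems 1 and 2 of \cite{K17}.

\begin{theorem}\label{th1}
Let the standing hypotheses hold, let $(\tx,\tu)$ be overtaking optimal for \eqref{prob}, and let $\tJ_x$ be bounded on $\Xi\times(0,\infty)$ for each bounded neighborhood $\Xi$ of $\tx(0)$.

Then PMP \eqref{pmp} has an exact limiting solution $(\tp,1)$ with
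\begin{equation}\label{trans}
 \tp(0)\in\partial l(\tx(0))+N^\CC(\tx(0)).
\end{equation}
In particular, $-\tp(0)$ is a partial limit of $\tJ_x(\xi;T)$ as $\xi\to\tx(0)$, $T\to\infty$. Under {\rm(M)}, this solution satisfies \eqref{sup}.
\end{theorem}

\begin{theorem}\label{th2}
Suppose, in addition to the hypotheses of Theorem~\ref{th1}, that $\tJ_x(\xi;T)$ has a finite limit as $\xi\to\tx(0)$, $T\to\infty$. Then exactly one pair $(\psi,\lambda)$ satisfies \eqref{pmp} and \eqref{AK}, and condition \eqref{Bel} holds. Under {\rm(M)}, this pair satisfies \eqref{sup}, and the null set in \eqref{Bel} can be taken independent of $u$.
\end{theorem}

The points $\xi_k$ in \eqref{exact} cannot in general be replaced by $\tx(0)$. In the example of \cite[\S3]{K17}, one has $\tx(0)=0$ and $\tJ(\xi;T)=T^{-1}\sin(T\xi)$ for $T\geq2$. Thus $\tJ_x(0;T)=1$, whereas the maximum condition forces $\tp(0)=0$. For this reason the proof below differentiates at minimizers of auxiliary functions, and not at the optimal process itself.

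\section{Proofs of the theorems}

\noindent{\em Proof of Theorem~\ref{th1}.}
Let $L$ bound $|\tJ_x(\xi;T)|$ for $|\xi-x_*|\leq1$, $T>0$.

\medskip
\noindent{\em Step 1. Variation of constants.}
Writing $\ty$ for $\ty(\xi;t)$, define $G\rav(g,g_0)$ by
\begin{align*}
 g(t,\xi,u)&\rav A(\xi;t)^{-1}\big[f(t,\ty,u)-f(t,\ty,\tu(t))\big],\\
 g_0(t,\xi,u)&\rav f_0(t,\ty,u)-f_0(t,\ty,\tu(t))-\tJ_x(\xi;t)\,g(t,\xi,u).
\end{align*}
For $u\in\UU$, the function $G(t,\xi,u(t))$ is measurable in $t$ and continuous in $\xi$, and it vanishes where $u(t)=\tu(t)$. Suppose that $\dot z=g(t,z,u(t))$, $z(0)=b$, and put $x(t)\rav\ty(z(t);t)$. By the chain rule,\footnote{Measurability in $t$ is enough here. For $\Phi=(\ty,\tJ)$ and $\varphi(s,\xi)=(f,f_0)(s,\ty(\xi;s),\tu(s))$, we have $\Phi(z(t'');t'')-\Phi(z(t');t')=\int_{t'}^{t''}[\varphi(s,z(t'))+\Phi_x(z(s);t'')\dot z(s)]\,ds$. Sum over a partition, let its mesh tend to zero, and use dominated convergence.}
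\begin{align*}
 \dot x&=f(t,x,\tu)+A(z;t)\dot z=f(t,x,u),\\
 \tfrac{d}{dt}\tJ(z(t);t)&=f_0(t,x,\tu)+\tJ_x(z;t)\dot z=f_0(t,x,u)-g_0(t,z,u).
\end{align*}
Hence $x=y(b,0,u;\cdot)$ and
\begin{equation}\label{cost}
 J(b,0;u,T)=\tJ(z(T);T)+\int_0^T g_0\big(t,z(t),u(t)\big)\,dt .
\end{equation}

The essential range of a measurable function consists of the points all of whose neighborhoods have preimages of positive measure. Its complement is covered by countably many balls with null preimages, so the function lies in its essential range almost everywhere. Let $\Gamma\subset\X\times\R$ be the union, over $v\in\UU$, of the essential ranges of $t\mapsto G(t,x_*,v(t))$. Choose a sequence of points $\gamma_i=(a_i,c_i)\in\Gamma$ that is dense in $\Gamma$.

\medskip
\noindent{\em Step 2. An upper bound for the cost of a packet of needles.}
Fix $k\in\mathbb{N}$, put $\epsi\rav1/k$, and let $i$ run over $1,\dots,k$. For each $i$ there is $v_i\in\UU$ such that $|G(t,x_*,v_i(t))-\gamma_i|<\epsi$ on a set of positive measure. By continuity in $\xi$, the sets
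\[
 E_i\rav\big\{t\in[0,1/r]\,:\ |G(t,\xi,v_i(t))-\gamma_i|\leq\epsi\ \text{ whenever }|\xi-x_*|\leq r\big\}
\]
are measurable, and they increase to cover that set as $r\downarrow0$. Fix $r\in(0,\epsi]$ for which all $E_i$ have positive measure, and let $B$ be the ball $|\xi-x_*|\leq r$. Take $\rho>0$ smaller than all these measures and such that $\rho(1+\max_i|\gamma_i|)<r$. On the compact set
\[
 K\rav\Big\{w=(b,\alpha)\in\CC\times\R^k_{\geq0}\,:\ |b-x_*|+\sum\nolimits_i\alpha_i\leq\rho\Big\}
\]
define $\xi(w)\rav b+\sum_i\alpha_ia_i\in B$ and
\[
 F(w;T)\rav l(b)-l(x_*)+\tJ(\xi(w);T)-\tJ(x_*;T)+\sum\nolimits_i\alpha_i\big(c_i+(L+1)\epsi\big).
\]
We claim that
\begin{equation}\label{key}
 \liminf_{T\to\infty}F(w;T)\geq0\qquad\forall w\in K.
\end{equation}

Indeed, since $\sum_i\alpha_i\leq\rho$, we can successively pick disjoint sets $S_i\subset E_i$ of measure $\alpha_i$. Let $u=v_i$ on $S_i$ and $u=\tu$ elsewhere. Then $u\in\UU$ and
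\begin{equation}\label{err}
 \Big|G(t,\xi,u(t))-\sum\nolimits_i1_{S_i}(t)\gamma_i\Big|\leq\epsi\sum\nolimits_i1_{S_i}(t)\qquad\forall t\in\T,\ \xi\in B.
\end{equation}
By Carath\'eodory's existence theorem, the equation $\dot z=g(t,z,u(t))$ has a solution with $z(0)=b$. As long as it stays in $B$, \eqref{err} gives $|z(t)-x_*|\leq\rho(1+\max_i|\gamma_i|)<r$. So it never leaves $B$ and extends to all of $\T$. Integrating \eqref{err} along $z$, we get, for all $T\geq1/r$,
\[
 |z(T)-\xi(w)|\leq\epsi\sum\nolimits_i\alpha_i,\qquad
 \int_0^Tg_0(t,z,u)\,dt\leq\sum\nolimits_i\alpha_i(c_i+\epsi).
\]
Since $\tJ(\cdot;T)$ is $L$-Lipschitz on $B$, formula \eqref{cost} yields
\[
 l(b)+J(b,0;u,T)-l(x_*)-\tJ(x_*;T)\leq F(w;T),
\]
and \eqref{key} follows from overtaking optimality.

\medskip
\noindent{\em Step 3. Minimization.}
Put $w_*\rav(x_*,0)$. For $n\in\mathbb{N}$, let $w^n$ minimize $F(w;n)+|w-w_*|^2$ over $K$. Comparison with $w_*$ gives
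\[
 F(w^n;n)+|w^n-w_*|^2\leq0 .
\]
The functions $F(\cdot;n)$ have a common Lipschitz constant on $K$. So, if a subsequence of $w^n$ tends to $w$, then $F(w^n;n)-F(w;n)\to0$ along it, and \eqref{key} gives $|w-w_*|^2\leq0$. Therefore $w^n\to w_*$.

Take $n\geq k$ so large that $w^n=(b,\alpha)$ satisfies $|b-x_*|+\sum_i\alpha_i<\rho$, and set
\[
 t_k\rav n,\qquad b_k\rav b,\qquad \xi_k\rav\xi(w^n),\qquad p_k\rav\tJ_x(\xi_k;t_k).
\]
Both $b_k$ and $\xi_k$ lie within $1/k$ of $x_*$. Without leaving $K$, we may slightly move $b$ within $\CC$ or increase any $\alpha_i$. Fermat's rule in $b$ gives
\begin{equation}\label{fb}
 -p_k-2(b_k-x_*)^\top\in\partial l(b_k)+N^\CC(b_k).
\end{equation}
The derivative in $\alpha_i$, equal to $p_ka_i+c_i+(L+1)\epsi+2\alpha_i$, is nonnegative. As $\alpha_i\leq\epsi$, we obtain
\begin{equation}\label{fa}
 p_ka_i+c_i\geq-(L+3)/k,\qquad i=1,\dots,k.
\end{equation}

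\medskip
\noindent{\em Step 4. Passage to the limit.}
Since $|p_k|\leq L$, a subsequence of $p_k$ converges to some $p$. Let $\tp$ solve the linear equation \eqref{adj} with $\lambda=1$ and $\tp(0)=-p$. Along this subsequence, \eqref{exact} holds with $\lambda_k=1$, because $|\tJ(\xi_k;t_k)-\tJ(x_*;t_k)|\leq L/k$. Inclusion \eqref{fb} gives \eqref{trans}, since $\partial l$ is locally bounded and the graphs of $\partial l$ and $N^\CC$ are closed.

By \eqref{fa} and density, $pa+c\geq0$ for all $(a,c)\in\Gamma$. Let $v\in\UU$. For almost all $t$ we have $G(t,x_*,v(t))\in\Gamma$, and so
\begin{align*}
 0&\leq p\,g(t,x_*,v(t))+g_0(t,x_*,v(t))\\
  &=H\big(\tx(t),\tp(t),\tu(t),1,t\big)-H\big(\tx(t),\tp(t),v(t),1,t\big).
\end{align*}
The equality holds because $\big(p-\tJ_x(x_*;t)\big)A(x_*;t)^{-1}=-\tp(t)$ by \eqref{cauchy}. This proves \eqref{max}, which under (M) is equivalent to \eqref{sup}, as shown in Section~\ref{sec:pmp}.
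\bo

\bigskip
\noindent{\em Proof of Theorem~\ref{th2}.}
All partial limits of $\tJ_x$ now coincide, so the solution $(\tp,1)$ from Theorem~\ref{th1} satisfies \eqref{AK}. It is unique, because \eqref{AK} prescribes $\lambda$ and the initial value for the linear equation \eqref{adj}.

Differentiate the identity $J(\ty(\xi;t),t;\tu,T)=\tJ(\xi;T)-\tJ(\xi;t)$ at $\xi=x_*$. By \eqref{AK} and \eqref{cauchy}, as $T\to\infty$,
\[
 \psi_T(t)A(x_*;t)=\tJ_x(x_*;t)-\tJ_x(x_*;T)\to\tJ_x(x_*;t)+\tp(0)=\tp(t)A(x_*;t).
\]
Thus $\psi_T(t)\to\tp(t)$ for every $t$, and \eqref{Bel} is just \eqref{max} for the constant control $v\equiv u$. Under (M), it holds for all $u\in U$ at every $t$ at which \eqref{sup} does.
\bo

\end{document}
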